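\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\Path}{\mathrm{PATH}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Near-Quadratic Lower Bounds for Local Optima\\ in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in the CONGEST model a local optimum can be almost as hard to find as a global one. To our knowledge, these are the first super-linear lower bounds for problems that always have a solution, need one output bit per node, and can be checked deterministically in $O(1)$ rounds.

Specifically, for node weights in $\set{1,\dots,n^2}$, finding an independent set or a vertex cover that cannot be improved by changing at most three nodes requires $\Omega(n^2/\log^{16}n)$ rounds. For polynomially bounded positive edge weights, finding a cut that cannot be improved by moving one node requires $\Omega(n^2/\log^{12}n)$ rounds. Both bounds hold for randomized algorithms on networks of constant diameter.

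Finally, we show that neither the swap size nor the exponent of the weights in the first bound can be lowered. Swaps of two nodes can be handled in $O(n)$ rounds, and for integer weights up to $W$ all of the above problems can be solved in $\tilde O(n\sqrt{n+W})$ rounds. We also prove that a fixed-partition reduction from a total Boolean function, such as Set Disjointness, cannot give a bound above $O(n\sqrt{\log n})$ for these problems.
\end{abstract}

\section{Introduction}

In the CONGEST model, the $n$ nodes of a connected network communicate in synchronous rounds, and an edge carries $O(\log n)$ bits per round. Local computation is free, so any graph problem with polynomially bounded weights can be solved in $O(n^2)$ rounds by collecting the input at one node. Censor-Hillel, Khoury and Paz~\cite{CKP17} proved that this is nearly the best possible for minimum vertex cover, for maximum independent set, and for $3$-coloring a $3$-colorable graph. Near-quadratic bounds were later obtained for other exact problems, including weighted maximum cut~\cite{BCD19}, and for $(3/4+\epsilon)$-approximate maximum independent set~\cite{EGK20}.

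Each of these problems involves a global condition. Either the output must compete with every other solution, or, as for $3$-coloring, the output is easy to check but need not exist. It is natural to ask whether the hardness survives when both features are removed. The standard way to remove them is to ask only for a \emph{local} optimum.

We show that it does survive: \textbf{there are natural problems that are always solvable and checkable in constant time, and yet require a near-quadratic number of rounds}.

Call an independent set $I$ of a node-weighted graph \emph{$t$-swap-optimal} if no independent set that differs from $I$ in at most $t$ nodes is heavier. A $t$-swap-optimal vertex cover is defined in the same way, with ``lighter'' in place of ``heavier''. We prove that for weights up to $n^2$, finding a $3$-swap-optimal independent set or vertex cover requires $\Omega(n^2/\log^{16}n)$ rounds (Section~\ref{sec:is}). Thus, at the price of weights and logarithmic factors, the optimality requirement in the bounds of~\cite{CKP17} can be weakened to swaps of three nodes.

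Our second problem is checkable in a single round with one-bit messages. A cut of an edge-weighted graph is \emph{locally optimal} if every node has at least half of its incident weight in the cut. For polynomially bounded positive weights, we prove a lower bound of $\Omega(n^2/\log^{12}n)$ rounds (Section~\ref{sec:cut}). With such weights, plain local search solves all of these problems in polynomial time.

We then ask how much further one can go (Section~\ref{sec:limits}). A $2$-swap-optimal set can be found in $O(n)$ rounds. For weights up to $W$, we find $3$-swap-optimal sets and locally optimal cuts in $\tilde O(n\sqrt{n+W})$ rounds. Hence, among polynomial weight bounds, \textbf{finding a $3$-swap-optimal independent set takes $n^{2-o(1)}$ rounds if and only if $W\ge n^{2-o(1)}$}. Finally, \cite{CKP17} showed that their framework cannot give a super-linear bound for weighted all-pairs shortest paths. We prove a similar limitation for our problems: reductions from total Boolean functions stop at $O(n\sqrt{\log n})$ rounds, almost a factor of $n$ below the truth.

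\subsection{The Challenge}

A near-quadratic bound calls for a graph in which Alice and Bob each hold $N\approx n^2$ bits, are joined by a cut of polylogarithmic size, and must exchange $\tilde\Omega(N)$ bits. By the limitation above, we cannot start from Set Disjointness or Equality. We start from a two-party local search problem, and this raises two difficulties.

First, local search on a table of $N$ states with few neighbors each is too easy. Aldous' algorithm~\cite{Ald83} samples $\sqrt N$ states and climbs from the best one, and a bound of $\sqrt N$ is only linear in $n$. We defeat sampling by hiding a path of length $N/4$ in a much larger state space. The description of a state is the XOR of $\log N$ table entries, whose positions form the name of the state. Reading the tables then reveals almost nothing about a state until its name is known.

Second, we must turn this problem into a graph with \emph{no spurious local optima}. Known PLS-completeness reductions~\cite{Kre89,SY91,KM22} achieve this, but they use exponential weights and do not control the cut, and their graphs have at least as many nodes as the circuit has gates. We can afford only $\tilde O(\sqrt N)$ nodes. We therefore store the tables in the edges between two sets of nodes that are addressed by a few bits, as in the bit-gadget constructions of~\cite{ACK16,CKP17}. Around these lookups we build a small machine that has an improving move unless it holds a solution.

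\subsection{Additional Related Work}

\noindent\textbf{Super-linear lower bounds:}
Besides optimization problems, such bounds are known for detecting weighted cycles and identical subgraphs~\cite{CKP17} and for detecting certain fixed subgraphs~\cite{FGO17}. These results, like those of~\cite{BCD19,EGK20}, reduce from Equality or from variants of Set Disjointness.

\head{Locally checkable problems:}
Some always solvable problems, such as stable matching, take linear time because information must travel far~\cite{FKPS10}. Balliu et al.~\cite{BCM21} construct a bounded-degree locally checkable problem that takes $O(\log n)$ rounds in the LOCAL model and $\Omega(\sqrt n/\log^2n)$ rounds in CONGEST. For unweighted locally optimal cuts in the LOCAL model, \cite{BBD25} prove bounds of $\Omega(\min\{\Delta,\sqrt n\})$ and $O(\Delta^2\log^6n)$, where $\Delta$ is the maximum degree.

\head{Local search:}
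With exponential weights, finding a locally optimal cut~\cite{SY91} and finding a $3$-swap-optimal independent set~\cite{KM22} are PLS-complete. We borrow two ideas from this literature. Copies of a circuit that take turns come from~\cite{Kre89,SY91}, and intermediate nodes that break a large swap into $3$-swaps appear in~\cite{KM22}. Babichenko, Dobzinski and Nisan~\cite{BDN19}, building on~\cite{GP14}, prove an $\Omega(\sqrt N)$ communication bound for local search on tables of size $N$. Storing a value as the XOR of several table entries is familiar from Bloomier filters~\cite{CKRT04} and garbled Bloom filters~\cite{DCW13}, and Razborov~\cite{Raz16} used XORs to compress hard instances in proof complexity.

\section{Preliminaries}

Weights are positive integers bounded by a polynomial in $n$, and logarithms are in base $2$. Randomized algorithms and protocols may use shared randomness and must succeed with probability at least $2/3$.

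\subsection{Communication Complexity}

In a two-party search problem $\mathcal S$, Alice holds $X$, Bob holds $Y$, and they must announce one of the solutions allowed for $(X,Y)$. We write $CC(\mathcal S)$ and $CC^R(\mathcal S)$ for its deterministic and randomized communication complexities.

A search problem on $m$ input bits has a \emph{$b$-bit lift}. In the lift, each player holds a $b$-bit string for every input bit, and that input bit is the inner product modulo $2$ of the two strings. The inner product has discrepancy at most $2^{-b/2}$, so the following is a special case of a theorem of Chattopadhyay et al.

\begin{fact}[{\cite[Theorem 1.2]{CFKMP}}]\label{fact:lift}
There is a constant $c$ with the following property. Suppose that a search problem on $m$ bits requires $R$ queries for randomized decision trees with error $1/2$, and let $b\ge c\log m$. Then its $b$-bit lift has randomized communication complexity $\Omega((R-O(1))\,b)$.
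\end{fact}

\subsection{Lower Bound Graphs}

We adapt the definition of~\cite{CKP17} to search problems.

\begin{definition}\label{def:family}
Weighted graphs $\set{G_{X,Y}}$ form a \emph{family of lower bound graphs} for a two-party problem $\mathcal S$ and a graph problem $\mathcal P$, with \emph{overhead} $q$, if:
\begin{enumerate}
\item[(1)] the node set $V_A\dot\cup V_B$ and the cut $C=E(V_A,V_B)$, with its weights, are fixed;
\item[(2)] the weighted subgraph on $V_A$ depends only on $X$, and the one on $V_B$ only on $Y$;
\item[(3)] a deterministic $q$-bit protocol solves $\mathcal S$ on $(X,Y)$ whenever Alice and Bob are also given the restrictions to $V_A$ and $V_B$ of a valid output of $\mathcal P$ on $G_{X,Y}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sim}
Given such a family, any randomized algorithm for $\mathcal P$ in the CONGEST model requires $\Omega\big((CC^R(\mathcal S)-q)/(|C|\log n)\big)$ rounds.
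\end{lemma}

\begin{proof}
Each player runs the nodes of one side, which costs $O(|C|\log n)$ bits per round. The players then apply item (3).
\end{proof}

\section{A Local Search Problem with Near-Linear Communication}

\subsection{The Hidden Path}

Let $k$ be a large power of $2$, let $N=k^2$, and let $r=\log N$. A \emph{name} is a tuple $x=(x_1,\dots,x_r)\in\set{0,\dots,N-1}^r$, which we also view as a string of $\nu=r^2$ bits.

The input consists of $r$ tables $Z_1,\dots,Z_r$, each with $N$ entries of $\ell=3\nu+r$ bits. The \emph{entries of $x$} are $Z_1[x_1],\dots,Z_r[x_r]$. Their bitwise XOR is denoted by $Z(x)$ and is parsed into a $2\nu$-bit tag, a name, and an $r$-bit number. If the tag is zero, then $x$ is \emph{live}, and the other two fields are its \emph{successor} $S(x)$ and its \emph{potential} $p(x)$. Otherwise, $S(x)$ is the all-zero name and $p(x)=0$. A \emph{solution} is a name $x$ with
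\[
p(S(x))\ne p(x)+1 .
\]
Any name of maximum potential is a solution. Let $\Path_k$ be the $b$-bit lift of this problem, where $b=\lceil c\log(rN\ell)\rceil=\Theta(r)$.

\begin{lemma}\label{lem:path}
$CC^R(\Path_k)=\Omega(k^2r)$.
\end{lemma}

\begin{proof}
Let $L=N/4$. We give a distribution on which every deterministic algorithm that reads at most $L-2$ whole entries succeeds with probability $o(1)$. Yao's principle and Fact~\ref{fact:lift} then imply the lemma.

Let $v^1$ be the all-zero name. For $j=2,\dots,L$, choose $v^j$ uniformly among the names that differ in every coordinate from each of $v^1,\dots,v^{j-1}$. These names have pairwise disjoint sets of entries. Put $v^{L+1}=v^1$, and choose the tables uniformly subject to $Z(v^j)=(0,v^{j+1},j)$ for $1\le j\le L$.

Given the path $v^1,\dots,v^L$, a set of entries is jointly uniform unless it contains all the entries of some $v^j$. A name off the path is therefore live with probability $2^{-2\nu}$. With probability at least $1-2^{-\nu}$ no such name is live, and then $v^L$ is the only solution.

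Fix an algorithm that never repeats a query. Say that a query \emph{completes} $v^j$ if it asks for the last unread entry of $v^j$. The answers can be generated from the path and independent uniform words $\rho=(\rho_1,\rho_2,\dots)$. Query $t$ is answered by $\rho_t$, unless it completes some $v^j$, in which case the answer is forced by the constraint on $Z(v^j)$.

Consider an \emph{ideal} run, in which the answer to query $t$ is forced only if it completes some $v^j$ with $j\le t$, and is $\rho_t$ otherwise. By induction, its first $t$ queries depend only on $\rho$ and $v^1,\dots,v^t$, and its first $t$ answers depend only on $\rho$ and $v^1,\dots,v^{t+1}$. Its output is thus determined by $\rho$ and $v^1,\dots,v^{L-1}$, and equals $v^L$ with probability at most $(3N/4)^{-r}$.

The two runs differ only if, for some $j$, all the entries of $v^j$ are among the first $j-1$ ideal queries. Fix $\rho$ and $v^1,\dots,v^{j-1}$, which determine these queries. The coordinates of $v^j$ are then independent. Each is uniform over more than $3N/4$ positions, fewer than $N/4$ of which were queried. So the runs differ with probability at most $L\cdot3^{-r}=o(1)$.
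\end{proof}

\subsection{Computing the Successor with Pairwise Constraints}

A \emph{cell system} is a sequence of cells, each with a finite set of values. The first $\nu$ cells are binary \emph{input cells}. Every other cell has some earlier cells as \emph{parents}, and a compatibility relation between its values and the values of each parent. We require that for every choice of values for the parents, exactly one value of the cell is compatible with all of them. A name $x$ placed in the input cells thus determines a \emph{correct value} for every cell. The \emph{depth} is the length of the longest chain of parents.

\begin{lemma}\label{lem:cells}
For every input $(X,Y)$ of $\Path_k$ there is a cell system of depth $O(1)$ with $T=O(r^4)$ cells, each with at most $2k$ values, such that:
\begin{enumerate}
\item[(a)] There are distinct binary non-input cells $s_1,\dots,s_\nu$ and $p_0,\dots,p_{r-1}$, whose correct values are the bits of $S(x)$ and of $p(x)$. The cell $p_h$ holds the coefficient of $2^h$.
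\item[(b)] Every cell is owned by Alice or by Bob, and Alice owns the input cells and the cells in (a). Only $O(r^4)$ parent--child pairs have different owners, and in each of them both cells are binary.
\item[(c)] Relations between two cells of Alice may depend on $X$, and relations between two cells of Bob may depend on $Y$. Nothing else depends on the inputs.
\end{enumerate}
\end{lemma}

\begin{proof}
We first build a circuit whose gates are arbitrary Boolean functions of at most $r$ bits. For each table $i$, Alice has $\ell b$ gates that read $x_i$ and return her bits for the entry $Z_i[x_i]$. Bob has the analogous gates. All the remaining gates are fixed and belong to Alice. Each bit of $Z(x)$ is an XOR of $rb$ products of two looked-up bits. Liveness is a NOR of $2\nu$ bits, and each bit of $S(x)$ or $p(x)$ is the AND of liveness and a bit of $Z(x)$. With fan-in $r$, this takes constant depth and $O(r\ell b)=O(r^4)$ gates.

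Write a gate as $f(u,w)$, where $u$ and $w$ have at most $r/2=\log k$ bits each. Replace it by three cells with the same owner. The \emph{row cell} has a value for each string $u$, compatible with the matching values of the bits of $u$. The \emph{column cell} has the values $(w,\beta)$ with $\beta\in\set{0,1}$. Such a value is compatible with the matching values of the bits of $w$, and with the row values $u$ for which $f(u,w)=\beta$. A binary \emph{result cell} copies $\beta$ from the column cell.

Finally, Bob's gates read his own binary copies of the input cells, and Alice's gates read her own binary copies of Bob's result cells. This gives (b).
\end{proof}

\section{Near-Quadratic Lower Bounds for Local Optima}

\subsection{Independent Set and Vertex Cover}\label{sec:is}

\begin{theorem}\label{thm:is}
Let $W_0\le W\le n^2$, where $W_0$ is an absolute constant. Any randomized CONGEST algorithm that finds a $3$-swap-optimal independent set, or a $3$-swap-optimal vertex cover, for node weights in $\set{1,\dots,W}$ requires $\Omega(W/\log^{16}n)$ rounds, even on graphs of diameter $3$.
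\end{theorem}

The two problems are equivalent by complementation, so we consider independent sets. In our graph, an independent set describes a machine with three tapes and a counter. One tape holds the computation on a name $x$, and the counter holds $p(x)$. The machine writes the computation on $S(x)$ to the next tape and increments the counter. The weight gained by the counter pays for all the moves of one such phase.

\head{The fixed graph construction:}
Set
\[
P=3T+2r+3,\qquad Q=PN,\qquad B=3Q(T+r+1),\qquad M=2B .
\]
Take three copies of the cell system of Lemma~\ref{lem:cells}, called \emph{tapes} and indexed by $j\in\mathbb Z_3$. Each cell of a tape is a clique, with a \emph{value node} of weight $M$ for each of its values and a \emph{blank} node of weight $M+1$.

There are also $r$ \emph{counter cells} $u_0,\dots,u_{r-1}$. The cell $u_h$ is a clique with a blank of weight $M+Q$ and six value nodes $(j,\beta)\in\mathbb Z_3\times\set{0,1}$, of weight $M+P2^h\beta$. We call $j$ the \emph{label} of the value. In every cell, the blank is strictly the heaviest node. We add the following edges.
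\begin{enumerate}
\item[(E1)] Value $\beta$ of $s_i$ on tape $j$ is joined to value $1-\beta$ of the $i$-th input cell on tape $j+1$.
\item[(E2)] Value $(j,\beta)$ of $u_h$ is joined to value $1-\beta$ of $p_h$ on tape $j$.
\end{enumerate}

The machine has three kinds of \emph{steps}. A step has a \emph{target} cell, a set of \emph{protected} cells, a set of \emph{forbidden} values, and a \emph{price}.
\begin{itemize}
\item \emph{Start step $t$}, for $1\le t\le T+r$. List the cells of tape $0$ in order, followed by the counter cells. The target is the $t$-th cell of the list, and the earlier cells are protected. Counter values whose label is not $0$ are forbidden. The price is $3Qt$.

\item \emph{Write step $(j,t)$}, for $1\le t\le T$. The target is cell $t$ of tape $j+1$. The step protects tape $j$, the counter, and the first $t-1$ cells of tape $j+1$. Counter values whose label is not $j$ are forbidden. The price is $B+3t$.

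\item \emph{Update step $(j,h,\beta,\beta')$}, for $0\le h<r$ and $\beta,\beta'\in\set{0,1}$. The target is $u_h$. The step protects tapes $j$ and $j+1$ and the counter. It forbids the values of $u_0,\dots,u_{h-1}$ whose label is not $j+1$, and the values of $u_h,\dots,u_{r-1}$ whose label is not $j$. It also forbids value $1-\beta$ of $p_h$ on tape $j$, and value $1-\beta'$ of $p_h$ on tape $j+1$. The price is $B-2(r-h)+P2^h(\beta\oplus\beta')$.
\end{itemize}
The \emph{old node} of a start or write step is the blank of its target. The old node of an update step is the value $(j,\beta)$ of $u_h$.

Each step has two \emph{control nodes}, one \emph{waiting} and one \emph{busy}. Both are joined to the forbidden values and to the blanks of the protected cells. The busy node is also joined to all the nodes of the target. The control nodes of all the steps form one clique. The weights are
\[
w(\text{waiting})=\text{price},\qquad w(\text{busy})=\text{price}+w(\text{old node})+1 .
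\]
Every price lies between $1$ and $B+Q$. Hence waiting nodes weigh less than $M$, and busy nodes weigh less than $2M$.

\head{Adding edges corresponding to the inputs:}
On each tape, join every two incompatible values of a parent and its child. Call the resulting graph $G_{X,Y}$.

\medskip
Fix a $3$-swap-optimal independent set $I$ of $G_{X,Y}$. It contains at most one node of each cell, which we say the cell \emph{holds}.

\begin{claim}\label{cl:state}
The set $I$ contains the busy node of some step. Apart from the target of this step, every protected cell holds a value and every unprotected cell holds its blank.
\end{claim}

\begin{proof}
A blank is adjacent only to nodes of its own cell and to control nodes. If it is not adjacent to a control node of $I$, then it belongs to $I$, since otherwise it could be added in place of whatever its cell holds. So if $I$ had no control node, it would consist of all the blanks, and the waiting node of start step $1$ could be added. Thus $I$ has a control node, and the unprotected cells hold blanks, except for the target when this node is busy.

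Suppose that a protected cell holds nothing and is not the target of a busy node in $I$. If the control node is waiting, replace it by the blank of this cell. If it is busy, replace it by this blank and the blank of the target. Blanks weigh more than $M$, so either swap is improving, a contradiction.

Finally, suppose that the control node is waiting. Then the target holds the old node. For start and write steps, this is because the target is unprotected. For update steps, it follows from the forbidden values and (E2). Replacing the waiting node and the old node by the busy node gains $1$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:is}
The step in Claim~\ref{cl:state} is a write or update step. If its first index is $j$, then the input cells of tape $j$ hold a solution of $\Path_k$.
\end{lemma}

\begin{proof}
Assume otherwise. We remove the busy node and add a \emph{new value} of its target together with the waiting node of a \emph{next step}. This is an improving $3$-swap provided that the result is independent and
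\begin{equation}\label{eq:gain}
\big(\text{next price}-\text{price}\big)+\big(w(\text{new value})-w(\text{old node})\big)\ge2 .
\end{equation}
In each case below, after the new value is added, all the cells protected by the next step hold values, and none of these values is forbidden by it. For independence, it remains to check the new value against the other value nodes of $I$.

\emph{Start step $t$.} The values on tape $0$ fill a prefix of it, so they are the correct values for some name $x$. Tapes $1$ and $2$ are blank. If the target is on tape $0$, then the counter is blank too, and we add the correct value for $x$. If the target is $u_h$, we add $(0,\beta)$, where $\beta$ is bit $h$ of $p(x)$. The next step is start step $t+1$, or write step $(0,1)$ if $t=T+r$. The left side of~\eqref{eq:gain} is at least $3Q-Q\ge2$.

In the two remaining cases, tape $j$ is full, so it holds the correct values for the name $x$ in its input cells. By (E1), the values on tape $j+1$ are correct for $S(x)$. By assumption, $p(S(x))=p(x)+1$. Let $\beta_h$ and $\beta'_h$ be bit $h$ of $p(x)$ and of $p(x)+1$. The carry into position $h$ of this addition is $\gamma_h=\beta_h\oplus\beta'_h$. We have $\gamma_0=1$, and with $\gamma_r=0$,
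\begin{equation}\label{eq:carry}
\beta_h+\gamma_h=\beta'_h+2\gamma_{h+1}\qquad(0\le h<r).
\end{equation}

\emph{Write step $(j,t)$.} Add the correct value for $S(x)$. It agrees with tape $j$ and with the earlier cells of tape $j+1$. It has no other conflict, since the rest of tape $j+1$ and all of tape $j+2$ are blank, and all the counter values have label $j$. The next step is write step $(j,t+1)$ if $t<T$. If $t=T$, it is update step $(j,0,\beta_0,\beta'_0)$, whose price is $B-2r+P=B+3T+3$. In both cases, the left side of~\eqref{eq:gain} is $3-1=2$.

\emph{Update step $(j,h,\beta,\beta')$.} The forbidden values force $\beta=\beta_h$ and $\beta'=\beta'_h$. Add the value $(j+1,\beta'_h)$, which agrees with tape $j+1$. If $h<r-1$, the next step is update step $(j,h+1,\beta_{h+1},\beta'_{h+1})$. By~\eqref{eq:carry}, the left side of~\eqref{eq:gain} is
\[
2+P2^h\big(2\gamma_{h+1}-\gamma_h+\beta'_h-\beta_h\big)=2 .
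\]
If $h=r-1$, the next step is write step $(j+1,1)$, and the same computation gives $5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:is}]
Give each tape cell to its owner, and give the counter and the waiting nodes to Alice. Each busy node goes to the player who has its target. There are $O(T)$ control nodes, and each has $O(T)$ neighbors outside its target. By Lemma~\ref{lem:cells}(b), only $O(r^4)$ edges between value nodes cross the cut. Hence $|C|=O(r^8)$.

The graph has $O(kr^4)$ nodes, and its weights are $O(M)=O(k^2r^8)$. Choose the largest $k$ with $c'k^2r^8\le W$, for a sufficiently large constant $c'$. Then the weights are at most $W$, and there are at most $\sqrt W/2\le n/2$ nodes.

Add to each side a hub of weight $1$, joined to all the nodes of that side and to the other hub. Attach leaves of weight $2$ to the hubs, at least one to each, so that the graph has $n$ nodes. The diameter is now at most $3$. A $3$-swap-optimal set contains no hub, since a hub can be exchanged for a leaf. Its restriction to $G_{X,Y}$ is therefore $3$-swap-optimal.

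The player who has the busy node announces $j$, and Alice announces the name on tape $j$. By Lemmas~\ref{lem:cells}(c) and~\ref{lem:is}, we have a family of lower bound graphs with overhead $O(r^2)$. Lemmas~\ref{lem:sim} and~\ref{lem:path} give a bound of $\Omega(k^2r/(r^8\log n))=\Omega(W/\log^{16}n)$ rounds.
\end{proof}

\subsection{Locally Optimal Cut}\label{sec:cut}

\begin{theorem}\label{thm:cut}
There is a constant $a$ such that any randomized CONGEST algorithm that finds a locally optimal cut for edge weights in $\set{1,\dots,n^a}$ requires $\Omega(n^2/\log^{12}n)$ rounds, even on graphs of diameter at most $4$.
\end{theorem}

A move now changes a single node, so we need a different machine. We first describe it as a quadratic polynomial $\Phi$ in $0/1$ variables, and then turn $\Phi$ into a graph. A variable is \emph{on} if it equals $1$. An assignment is \emph{stable} if no change of one variable increases $\Phi$.

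\head{The variables:}
For $j\in\set{0,1}$ there is a register $x^j$ of $\nu$ bits. We write $[x^j_i=\beta]$ for the literal stating that its $i$-th bit is $\beta$. These literals stand for the values of the input cells.

The set $\mathcal N^j=\mathcal N^j_A\cup\mathcal N^j_B$ has a variable for each value of each non-input cell, and is split according to the owners. Let $s^j_{i,\beta}$ be the variable for value $\beta$ of $s_i$, and let $p^j_h$ be the variable for value $1$ of $p_h$. A variable of $\mathcal N^j$ has one \emph{requirement} for each parent of its cell, namely the set of variables or literals of the compatible values of that parent.

The set $\mathcal Q^j$ compares $x^j$ with $S(x^{1-j})$. It has variables $a^j_{i,\beta}$, each with the two requirements $\{s^{1-j}_{i,\beta}\}$ and $\{[x^j_i=\beta]\}$. It also has a variable $m^j$, with the requirement $\{a^j_{i,0},a^j_{i,1}\}$ for each $i$.

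The variables of the sets $\mathcal N^j$ and $\mathcal Q^j$ are called \emph{dependent}. Give each of them a level $d(g)\in\set{1,\dots,d}$, where $d=O(1)$, so that its requirements contain only literals and variables of lower levels. A literal is \emph{correct} if it is on, and a dependent variable is \emph{correct} if each of its requirements has a correct element. The correct variables of $\mathcal N^j$ are then the correct values for $x^j$, and $m^j$ is correct exactly when $x^j=S(x^{1-j})$. No requirement has two correct elements.

Finally, there are four variables $e^j_\pi$, for $\pi\in\set{A,B}$, and a switch $z$. Write $z_1=z$ and $z_0=1-z$. Let $U=O(kr^4)$ be the total number of variables.

\head{The polynomial:}
Let $c_1=5U$, $c_2=5c_1$ and $c_3=3Uc_2$. Define $\Phi=\Phi_1+\dots+\Phi_5-\Pi$, where
\begin{align*}
\Phi_1&=c_3\sum_j z_j\sum_h2^hp^j_h, &
\Phi_2&=c_2\sum_j(1-2z_j)\sum_{g\in\mathcal Q^j}g,\\
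\Phi_3&=c_1\sum_{j,\pi}e^j_\pi\,(2z_j+2m^j-1), &
\Phi_4&=2\sum_{j,\pi}(2e^j_\pi-1)\sum_{g\in\mathcal N^j_\pi}g,\\
\Phi_5&=\sum_{j,i,\beta}s^{1-j}_{i,\beta}\,[x^j_i=\beta], &
\Pi&=\sum_g\Gamma^{\,d+1-d(g)}\,g\sum_{R}\Big(1-\sum_{g'\in R}g'\Big).
\end{align*}
In the penalty $\Pi$, the variable $g$ ranges over the dependent variables and $R$ over the requirements of $g$. The integer $\Gamma=k^{O(1)}$ is the same for all inputs. It exceeds the total size of the requirements plus the sum of the absolute values of the coefficients of $\Phi_1,\dots,\Phi_5$.

An assignment is \emph{supported} if every dependent variable that is on has an element that is on in each of its requirements. In a supported assignment, induction on the level shows that only correct dependent variables are on, and consequently $\Pi=0$.

\begin{claim}\label{cl:support}
Every stable assignment is supported.
\end{claim}

\begin{proof}
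Let $g$ be a violating variable of lowest level. The variables of lower levels that are on are correct, so each requirement of $g$ has at most one element on, and one of them has none. Turning $g$ off thus saves at least $\Gamma^{d+1-d(g)}$ in its own penalty. It costs at most $\Gamma^{d-d(g)}$ for each occurrence of $g$ in a requirement, plus the change in $\Phi_1,\dots,\Phi_5$. By the choice of $\Gamma$, the saving is larger.
\end{proof}

\begin{lemma}\label{lem:poly}
In a stable assignment with $z_j=1$, the name $x^j$ is a solution of $\Path_k$.
\end{lemma}

\begin{proof}
Let $j'=1-j$. Every change considered below keeps the assignment supported, so $\Pi$ remains $0$.

First, since $c_1>4U$, the term $\Phi_3$ decides the variables $e$. For $i\in\set{0,1}$, both $e^i_A$ and $e^i_B$ are on if $z_i=1$ or $m^i=1$, and both are off otherwise. If they are on, then all the correct variables of $\mathcal N^i$ are on. Indeed, turning on a missing one of lowest level would gain at least $2$. In particular, this holds for $\mathcal N^j$.

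Second, all of $\mathcal Q^j$ is off. Turning off $m^j$ would gain at least $c_2-4c_1>0$. Once $m^j$ is known to be off, turning off any $a^j_{i,\beta}$ would gain $c_2$.

Third, $m^{j'}$ is on. Suppose not, so that $e^{j'}_A=e^{j'}_B=0$. The variables of $\mathcal N^{j'}$ occur only in requirements of $\mathcal N^{j'}$ and $\mathcal Q^j$. If any of them were on, turning off one of highest level would gain $2$ in $\Phi_4$, lose at most $1$ in $\Phi_5$, and leave $\Phi_1$ unchanged. So $\mathcal N^{j'}$ is off. Now suppose that bit $i$ of $x^{j'}$ equals $\beta$ and differs from bit $i$ of $S(x^j)$. Then $a^{j'}_{i,\beta}$ is incorrect and hence off, so no variable that is on relies on this bit. Flipping the bit would gain $1$ in $\Phi_5$. Therefore $x^{j'}=S(x^j)$, and $m^{j'}$ is correct but off. Turning on a correct variable of $\mathcal Q^{j'}$ that is off, of lowest level, gains at least $c_2$. This contradicts stability.

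Since $m^{j'}$ is on, we have $x^{j'}=S(x^j)$, and in both $\mathcal N^j$ and $\mathcal N^{j'}$ exactly the correct variables are on. Flipping $z$ changes $\Phi_1$ by $c_3\,(p(S(x^j))-p(x^j))$. It changes the other terms by at most $2c_2U+8c_1<c_3$. Stability gives $p(S(x^j))\le p(x^j)$.
\end{proof}

\head{The graph construction:}
Substitute $(1+\sigma_v)/2$ for each variable $v$. Up to an additive constant, $4\Phi$ becomes
\[
\Psi(\sigma)=\sum_vh_v\sigma_v+\sum_{\set{u,v}}J_{uv}\sigma_u\sigma_v ,
\]
with integer coefficients of size $k^{O(1)}$. Fix an integer $K=k^{O(1)}$ that exceeds $1+2|h_v|+\sum_u|J_{uv}|$ for all $v$ and all inputs.

Each variable $v$ becomes two nodes $v^+$ and $v^-$, joined by an edge of weight $K$. If $J_{uv}>0$, add the edges $u^+v^-$ and $u^-v^+$. If $J_{uv}<0$, add $u^+v^+$ and $u^-v^-$. These edges have weight $2|J_{uv}|$.

Bob owns the variables of $\mathcal N^j_B$ and the variables $e^j_B$, and Alice owns the rest. Add two \emph{anchors} $o_A$ and $o_B$, and join $v^\pm$ to the anchor of its owner by an edge of weight $K-1\pm2h_v$. Join both anchors to a node $o$ by edges of a fixed weight $k^{O(1)}$ that exceeds the total weight of all the previous edges.

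\begin{lemma}\label{lem:graph}
A locally optimal cut has both anchors on the same side. Turning on exactly the variables $v$ for which $v^+$ is on the other side gives a stable assignment.
\end{lemma}

\begin{proof}
Describe the cut by signs $\xi\in\set{\pm1}$. It is locally optimal exactly when no change of one sign decreases $H=\sum_{yy'\in E}w(yy')\xi(y)\xi(y')$. Each anchor is opposite to $o$, so by symmetry we may assume that both have sign $-1$.

Put $\sigma_v=(\xi(v^+)-\xi(v^-))/2$ and $\tau_v=(\xi(v^+)+\xi(v^-))/2$. Exactly one of the two is nonzero. By moving $v^+$ or $v^-$, we can make the other one nonzero, with either sign. Expanding $H$ gives
\[
H=\text{const}-4\Psi(\sigma)+4\sum_{\set{u,v}}|J_{uv}|\tau_u\tau_v+\sum_v\psi(\tau_v),
\]
where $\psi(0)=0$, $\psi(1)=2$ and $\psi(-1)=4K-2$. With $F_v=h_v+\sum_uJ_{uv}\sigma_u$, the terms that involve $v$ sum to
\[
H_v=-4\sigma_vF_v+4\tau_v\sum_u|J_{uv}|\tau_u+\psi(\tau_v).
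\]
If $\tau_v\ne0$, one move makes $H_v=-4|F_v|$, so local optimality requires $H_v\le0$. By the choice of $K$, this excludes $\tau_v=-1$ for every $v$. It then excludes $\tau_v=1$, which would give $H_v\ge2$.

So $\tau_v=0$ for all $v$. Moving to $\tau_v=1$ would make $H_v=2$, and hence $-4\sigma_vF_v\le2$. As $F_v$ is an integer, $\sigma_vF_v\ge0$ for all $v$. This says that the assignment is stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Let $V_B$ consist of $o_B$ and the nodes of Bob's variables. Choose $k$ so that $kr^4=\Theta(n)$, and reach exactly $n$ nodes by attaching leaves to $o$ with edges of weight $1$. This does not affect Lemma~\ref{lem:graph}. Every node is within distance $2$ of $o$.

A coefficient $J_{uv}$ between different owners comes either from a pair of cells in Lemma~\ref{lem:cells}(b), or from a product of $e^j_B$ with $z$ or $m^j$. These coefficients do not depend on the inputs, and there are $O(r^4)$ of them. So the cut is fixed and $|C|=O(r^4)$. Every other coefficient depends only on the input of its owner. By Lemmas~\ref{lem:poly} and~\ref{lem:graph}, Alice can read a solution from her side and announce it. Lemmas~\ref{lem:sim} and~\ref{lem:path} give a bound of $\Omega(k^2r/(r^4\log n))=\Omega(n^2/\log^{12}n)$ rounds.
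\end{proof}

\section{Limits of the Lower Bounds}\label{sec:limits}

We first confirm that our problems are easy to check. A \emph{verifier} is a distributed algorithm in which all the nodes accept if and only if a given output is valid.

\begin{claim}\label{cl:verify}
Locally optimal cuts and $3$-swap-optimal independent sets have deterministic $O(1)$-round verifiers. A cut that is not locally optimal, or an independent set that is not $3$-swap-optimal, can be improved deterministically in $O(\log n)$ rounds.
\end{claim}

\begin{proof}
For cuts, it suffices for neighbors to exchange their sides. For a set $I$, neighbors exchange their weights and memberships. This checks independence and finds every improving $3$-swap that adds exactly one node. If there is no such swap, then $I$ is maximal, and an improving $3$-swap must remove one node and add two.

Call distinct nodes $u,v\notin I$ \emph{partners} if they have the same unique neighbor $y\in I$ and $w(u)+w(v)>w(y)$. We must detect nonadjacent partners. Each node with a unique neighbor in $I$ announces that neighbor. Then $y$ tells $u$ how many partners $u$ has, and $u$ compares this with the number of its adjacent partners. If the counts differ, a binary search over the identifiers finds a nonadjacent partner.

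To improve a solution, each node that has found an improving move proposes it. The move is executed if its proposer has the largest identifier among the proposers within distance $5$. A move changes only nodes within distance $2$ of its proposer, so the executed moves do not interact.
\end{proof}

\subsection{Smaller Swaps and Smaller Weights}

A $2$-swap-optimal independent set can be found in $O(n)$ rounds by the greedy rule. An undecided node joins the set when it is heavier than all its undecided neighbors, with ties broken by identifiers, and its neighbors drop out. Every node outside the resulting set has a neighbor inside that is at least as heavy. So the swap size in Theorem~\ref{thm:is} cannot be reduced. The next theorem shows that weights up to $n^{2-\epsilon}$ do not suffice for a near-quadratic bound either.

\begin{theorem}\label{thm:upper}
For weights in $\set{1,\dots,W}$, where $W\le\mathrm{poly}(n)$, a $3$-swap-optimal independent set and a locally optimal cut can each be found deterministically in $O(n\sqrt{n+W}\log^2n)$ rounds.
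\end{theorem}

\begin{proof}
We split the graph into parts with few edges between them, solve each part optimally, and finish by local search. Let $\phi=1/\sqrt{n+W}$ and $\lambda=\lceil2\phi n\log n\rceil$.

\emph{The parts.} As in~\cite{NI92}, let $F$ be the union of $\lambda$ forests, each a maximal forest among the edges not used by the earlier ones. The nodes compute $F$ and broadcast it in $O(\lambda n)$ rounds. Write $e_F(A,A')$ and $e_G(A,A')$ for the numbers of edges between two node sets in $F$ and in $G$.

All the nodes now compute the same partition. Starting from $\set V$, they split a part $D$ whenever it has a subset $A$ with $|A|\le|D|/2$ and $e_F(A,D\setminus A)<\phi|A|$. A node is on the smaller side at most $\log n$ times, so at most $\phi n\log n$ edges of $F$ join different parts.

The endpoints of an edge outside $F$ are connected in each of the $\lambda$ forests. At least $\phi n$ of these edge-disjoint paths avoid the edges between parts. So every edge outside $F$ lies within a part, and for every subset $A$ of a part $D$,
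\begin{equation}\label{eq:cert}
e_F(A,D\setminus A)\ge\min\set{e_G(A,D\setminus A),\ \phi n}.
\end{equation}

\emph{Collecting a part.} Let the leader of $D$ be a node of maximum degree $\Delta$ in $G[D]$. We claim that every $A\subseteq D$ that avoids the leader satisfies
\[
\sum_{v\in A}\deg_{G[D]}(v)\le\frac{2n}{\phi}\,e_F(A,D\setminus A).
\]
If $|A|\le|D|/2$, this holds because $e_F(A,D\setminus A)\ge\phi|A|$. Otherwise, it suffices to show that $e_F(A,D\setminus A)\ge\phi\Delta/2$. If $|D\setminus A|\ge\Delta/2$, this follows from the stopping rule. If not, the leader has more than $\Delta/2$ neighbors in $A$, and it follows from~\eqref{eq:cert}.

By the max-flow min-cut theorem, every $v\in D$ can therefore send $\deg_{G[D]}(v)$ messages to the leader along simple paths of $F[D]$, with at most $\lceil2n/\phi\rceil$ paths in total on each edge. Simple paths with congestion $c$ and length at most $d$ can be scheduled in $O(c+d)$ rounds~\cite{LMR94}. After the degrees and node weights are broadcast, all the nodes compute the same paths and schedule. Each leader thus learns its part in $O(n/\phi)$ rounds.

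\emph{Local search.} The leaders compute optimal solutions for their parts and broadcast them in $O(n)$ rounds. For independent sets, we then drop one endpoint of each edge whose endpoints were both chosen. At most $\phi n\log n$ edges join different parts, so the result is within $W\phi n\log n$ of the global optimum. Applying Claim~\ref{cl:verify} this many times yields a local optimum. The total number of rounds is $O(\lambda n+n/\phi+W\phi n\log^2n)=O(n\sqrt{n+W}\log^2n)$.
\end{proof}

\subsection{Total Boolean Functions Cannot Give These Lower Bounds}

\begin{theorem}\label{thm:barrier}
Let $\mathcal P$ be a graph problem that has a valid output on every input and a deterministic $O(1)$-round verifier. Let $f$ be a Boolean function defined on all pairs $(X,Y)$. For every family of lower bound graphs for $f$ and $\mathcal P$ with overhead $O(|C|\log n)$,
\[
\frac{CC(f)}{|C|\log n}=O\big(n\sqrt{\log n}\big).
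\]
\end{theorem}

\begin{proof}
Consider a certificate that lists the messages of the verifier across $C$ and the transcript of the protocol in item (3) of Definition~\ref{def:family}. It has $O(|C|\log n)$ bits. A player accepts it if some output on that player's side is consistent with the certificate and makes all the nodes of that side accept. If both players accept, their outputs combine into a valid one, so the transcript gives $f(X,Y)$. Some certificate is always accepted, since a valid output exists.

Thus both $f$ and its negation have nondeterministic communication complexity $O(|C|\log n)$. For a total function, $CC(f)$ is at most a constant times the product of these two quantities~\cite{AUY83}, so $CC(f)=O(|C|^2\log^2n)$. Also $CC(f)=O(n^2\log n)$, because the players can exchange their sides, compute the same valid output, and apply item (3). The ratio is therefore $O(\min\set{|C|\log n,\ n^2/|C|})=O(n\sqrt{\log n})$.
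\end{proof}

\section{Discussion}

For $3$-swap-optimal sets, Theorems~\ref{thm:is} and~\ref{thm:upper} locate the weight bound at which the problem becomes near-quadratic. For $n\le W\le n^2$ they leave a gap between $\tilde\Omega(W)$ and $\tilde O(n\sqrt W)$. For cuts, our construction uses weights of a larger polynomial size, and we have not determined the threshold.

Theorem~\ref{thm:upper} also shows that the unweighted versions of our problems take $\tilde O(n^{3/2})$ rounds. Is there a natural problem on unweighted graphs that is always solvable, is checkable in constant time, and requires a near-quadratic number of rounds?

\end{document}
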